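# On the Optimal Oracle Complexity of Convex Optimization over the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations of a nonexpansive mapping $T$ on an infinite-dimensional Hilbert space are needed to minimize a convex, Fréchet differentiable function $f$ over $\mathrm{Fix}(T)$. Suppose that a solution lies within distance $R$ of the initial point and that $\|\nabla f\|\le G$ within distance $2R$. We seek a point whose value exceeds the minimum by at most $\varepsilon\le GR$ and whose fixed point residual is at most $\delta\le R$. The worst-case number of evaluations is of order
$$N_*=\frac{R^2}{\delta(\delta+2\varepsilon/G)}.$$
At least $N_*-1$ evaluations are necessary, even for linear objectives and randomized algorithms. If computations with $f$ are not counted, then $(1+o(1))N_*$ evaluations suffice as $\varepsilon,\delta\to0$ with $\delta\log(1/\varepsilon)\to0$. We also give an ergodic method whose steps have closed forms. For $\delta\le\varepsilon/G$ and every Hölder class of gradients, it evaluates both $T$ and $\nabla f$ an order-optimal number of times. For $\delta>\varepsilon/G$, it does so up to a logarithm.

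**Key words:** *convex optimization, nonexpansive mapping, fixed point, oracle complexity, lower bound, ergodic algorithm*

**Mathematics Subject Classification:** *47H09, 47J25, 90C25, 90C60*

## 1 Introduction

This paper studies the cost of *convex optimization over the fixed point set* [20]. Let $H$ be a real Hilbert space, let $f\colon H\to\mathbb R$ be convex and Fréchet differentiable, and let $T\colon H\to H$ be nonexpansive. The problem is to
$$\text{find } u\in\operatorname*{argmin}_{x\in\mathrm{Fix}(T)}f(x).\tag{1.1}$$
This formulation replaces the projection onto the constraint set, which may be unavailable, by any nonexpansive mapping with the right fixed points. We ask what the replacement costs. Write $f_*$ for the minimum value, and call $z$ an *$(\varepsilon,\delta)$-solution* if
$$f(z)\le f_*+\varepsilon\quad\text{and}\quad\|z-T(z)\|\le\delta.\tag{1.2}$$
The first condition is one-sided, as is customary in bilevel optimization, because a point with a small residual can have a value far below $f_*$ (see [22]).

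For smooth, strongly convex objectives, the hybrid steepest descent method [20] converges strongly. Quantitative results for such methods appear in [8, 17], and conjugate gradient directions were introduced in [7] to accelerate them. For merely convex objectives, a finite-dimensional theory is developed in [14]; see the survey [21]. Iiduka [6] proposed the ergodic method
$$x_{i+1}=T(x_i-\lambda_i\nabla f(x_i)),\qquad z_N=\frac{\sum_{i\le N}\lambda_ix_i}{\sum_{i\le N}\lambda_i},\tag{1.3}$$
which draws on [3, 20] and needs no auxiliary optimization problems. He proved that the means converge weakly for suitable steps, provided that the gradients along the iterates are bounded and $f(x_i)\ge f_*$ eventually. That theorem gives no rate.

Optimal rates are known in special cases. When $f$ is constant, $N$ steps of Halpern's iteration give the residual $2R/(N+1)$, where $R$ bounds the initial distance to a fixed point [11]. No deterministic method does better [15]. When $T$ is a projection, the classical bounds of convex optimization apply [5, 12, 13], including the rate $N^{-2}$ for smooth $f$. When $f$ is smooth and $T$ is a gradient step for a smooth convex function whose values are available, the rates $N^{-2}$ for the objective and $N^{-1}$ for the residual hold together, up to logarithms [22]. For constraints given by monotone variational inequalities, upper bounds are known with infeasibility measured by a gap function [18]. We know of no earlier matching bounds for (1.1) with a general nonexpansive mapping and a merely convex objective.

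Our aim is to supply these bounds. Assume that a solution has norm at most $R$, that $\|\nabla f\|\le G$ on the ball of radius $2R$, and that $\varepsilon\le GR$ and $\delta\le R$. Put
$$\rho:=\frac{\varepsilon}{G},\qquad \Gamma:=\delta(\delta+2\rho),\qquad N_*:=\frac{R^2}{\Gamma}.$$
We prove the following.

1. In infinite dimensions, every algorithm needs at least $N_*-1$ evaluations of $T$, even if it is randomized and $f$ is a known linear function. Moreover, $O(N_*)$ evaluations always suffice.
2. If arbitrary computations with $f$ are allowed, then $(1+o(1))N_*$ evaluations suffice as $\varepsilon,\delta\to0$ with $\delta\log(1/\varepsilon)\to0$. Hence the leading constant is exact in this range.
3. An explicit ergodic method uses $O(N_*)$ evaluations of $T$ and the same order of gradients as optimal minimization over a ball, for every Hölder class of gradients. A logarithm is lost when $\delta>\rho$ and $f_*$ is unknown.

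Thus, for $\delta\le\rho$, the cost is the *product* of $R/\delta$ and $GR/\varepsilon$, however smooth $f$ is. In particular, no inertial, anchoring or conjugate gradient modification can guarantee that both errors in (1.2) are $o(N^{-1/2})$ uniformly over this class. The rate $N^{-1/2}$ is attained by (1.3) itself, with a constant step and a projection onto a ball.

Section 2 describes the algorithms that we allow and proves three lemmas. Section 3 establishes the lower bound and the exact constant. Section 4 treats methods without auxiliary problems, and Section 5 gives examples.

## 2 Preliminaries

### 2.1 Algorithms and Notation

An *algorithm* is given the numerical parameters of the problem class. It chooses points one after another, receives $T(x)$ or $(f(x),\nabla f(x))$ at each chosen point $x$, and finally returns a point. Each choice is a measurable function of the earlier answers and, for a randomized algorithm, of a random seed. The points need not lie in the span of the earlier answers.

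We write $B(x,r)$ for a closed ball, $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $d_K$ for the distance to $K$. Constants in $O(\cdot)$ are absolute.

### 2.2 Halpern's Iteration

For a nonexpansive mapping $U\colon H\to H$, the *Halpern iterates with anchor $c$* are
$$h_0:=c,\qquad h_{i+1}:=\frac{c+(i+1)U(h_i)}{i+2}.$$
If $U(u)=u$, induction gives $\|h_i-u\|\le\|c-u\|$. The next inequality is known [4, 11, 15]. We include the proof because we use it without reference to a fixed point.

**Lemma 2.1.** *With $e_i:=h_i-U(h_i)$, we have $i\|e_i\|^2\le2\langle e_i,c-h_i\rangle$ for all $i\ge0$.*

*Proof.* By translation, assume $c=0$. Nonexpansivity gives
$$\|e_{i+1}-e_i\|^2\le2\langle e_{i+1}-e_i,h_{i+1}-h_i\rangle,$$
and the recursion gives
$$h_{i+1}-h_i=-e_i-\frac{h_{i+1}}{i+1}=-\frac{h_i+(i+1)e_i}{i+2}.$$
Pair the first expression with $e_{i+1}$ and the second with $e_i$. We obtain
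$$\|e_{i+1}\|^2+\frac{2\langle e_{i+1},h_{i+1}\rangle}{i+1}\le\frac{i\|e_i\|^2+2\langle e_i,h_i\rangle}{i+2}.$$
The claim follows by induction from $i=0$. □

### 2.3 Metric Projections

For $\sigma>0$, let $Q_K(w)$ be the point reached by moving from $w$ toward $P_K(w)$ through the distance $\min\{\sigma,d_K(w)\}$. The mapping $Q_K$ is the proximity operator of $\sigma d_K$, and hence is nonexpansive [2].

**Lemma 2.2.** *If $u\in K$ and $p:=Q_K(w)\notin K$, then*
$$\|p-u\|^2\le\|w-u\|^2-\sigma^2-2\sigma d_K(p).$$

*Proof.* We have $w-p=\sigma a$ with $a:=(p-P_K(p))/d_K(p)$. Also,
$$\langle a,p-u\rangle=d_K(p)+\langle a,P_K(p)-u\rangle\ge d_K(p).$$
Now expand $\|w-u\|^2=\|p-u+\sigma a\|^2$. □

**Lemma 2.3.** *Let $T$ be nonexpansive with a fixed point $u\in B(0,R)$, and put $S:=P_{B(0,2R)}T$. Then $\|x-T(x)\|\le3\|x-S(x)\|$ for all $x\in H$.*

*Proof.* Put $p:=S(x)$ and assume $p\ne T(x)$. Then $\|p\|=2R$, and $T(x)-p$ is a positive multiple of $p$. The angle between $p$ and $p-u$ is at most $\pi/6$. Therefore
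$$\|x-u\|\ge\|T(x)-u\|\ge\Big\langle T(x)-u,\frac{p-u}{\|p-u\|}\Big\rangle\ge\|p-u\|+\frac12\|T(x)-p\|.$$
This gives $\|T(x)-p\|\le2\|x-p\|$, and the claim follows. □

## 3 The Number of Evaluations of the Nonexpansive Mapping

From now on, put $B:=B(0,2R)$ and assume the following.

**(A1)** $f\colon H\to\mathbb R$ is convex and Fréchet differentiable, and $\|\nabla f\|\le G$ on $B$.

**(A2)** $T\colon H\to H$ is nonexpansive.

**(A3)** Problem (1.1) has a solution $u$ with $\|u\|\le R$.

**(A4)** $0<\delta\le R$ and $0<\rho\le R$.

Let $\mathcal N(\varepsilon,\delta)$ be the least $N$ for which some algorithm, given complete knowledge of $f$, returns an $(\varepsilon,\delta)$-solution of every such problem using at most $N$ evaluations of $T$.

The following algorithm keeps an anchor $c$ and the best value $\ell$ found at a point with residual at most $\delta$. Each round either moves the anchor toward $u$ or improves $\ell$.

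**Algorithm 3.1 (Level algorithm).**

*Step 0.* Fix $\eta\in(0,1/4]$. Set $\sigma:=(1-3\eta)\delta$, $m:=\lceil4\Gamma/(\eta\delta)^2\rceil$, $c:=0$ and $\ell:=\infty$.

*Step 1.* Form the closed convex set
$$K:=\{x\in H\colon f\le\ell\text{ on }B(x,\rho)\},$$
and stop if it is empty. Compute the Halpern iterate $y:=h_{m-1}$ of $U:=Q_KT$ with anchor $c$. Put $p:=U(y)$ and $e:=y-p$.

*Step 2.* Apply the first of the following rules that is applicable, and return to Step 1.

- (i) If $\|e\|>\eta\delta$, replace $c$ by $c-\frac m2e$.
- (ii) If $d_K(p)>(1-\eta)\rho$, replace $c$ by $c-me$.
- (iii) Let $z$ minimize $f$ on $B(p,\eta\delta)$, and set $\ell:=f(z)$.

A round evaluates $T$ exactly $m$ times. The output is the most recent $z$.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, and put*
$$\kappa:=\frac{\delta+2\rho}{R}\Big(1+\log\frac R\rho\Big).$$

(a) [Lower bound] *There is a linear function $f$ with $\|\nabla f\|=G$ that has the following property. For every randomized algorithm making $N<N_*-1$ evaluations of $T$ and every $\theta>0$, there is a mapping $T$ satisfying (A2) and (A3) for which the algorithm returns an $(\varepsilon,\delta)$-solution with probability at most $\theta$.*

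(b) [Upper bound] *Algorithm 3.1 finds an $(\varepsilon,\delta)$-solution within*
$$\big((1-3\eta)^{-2}+16\kappa\eta^{-3}\big)N_*$$
*evaluations of $T$, and all its later outputs are $(\varepsilon,\delta)$-solutions.*

(c) [Exact constant] *If $\kappa\le4^{-4}$, then*
$$N_*-1\le\mathcal N(\varepsilon,\delta)\le\big(1+O(\kappa^{1/4})\big)N_*.$$

*Proof.* (a) We proceed in three steps.

(I) *Construction of the problem.* Choose an orthonormal sequence $(w_j)_{j\ge1}$ with infinite-dimensional orthogonal complement. Define
$$q:=\frac{\rho}{\rho+\delta},\qquad g:=\sqrt{1-q^2}\sum_{j\ge1}q^{j-1}w_j,\qquad f(x):=G\langle g,x\rangle.$$
Then $\|g\|=1$. By assumption, $s:=R/\sqrt{N+1}>\sqrt\Gamma$. Choose $\tau>0$ such that
$$s':=s-(N+1)\tau>\sqrt\Gamma.$$
Let $H_0$ be a subspace of finite dimension $D>N$ orthogonal to all $w_j$, and let $\Pi$ be the projection onto $H_0\cap B(0,R)$. For orthonormal vectors $a_1,\dots,a_{N+1}\in H_0$, define
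$$\varphi_i(x):=\max\{\langle\Pi(x),a_i\rangle-\tau,0\}$$
and
$$T(x):=sa_1+\sum_{i=1}^N\varphi_i(x)a_{i+1}+\big(s'-\varphi_{N+1}(x)\big)w_1+\sum_{j\ge1}\langle x,w_j\rangle w_{j+1}.\tag{3.1}$$
Since $\Pi=\Pi P_{H_0}$,
$$\|T(x)-T(x')\|^2\le\|P_{H_0}(x-x')\|^2+\sum_j\langle x-x',w_j\rangle^2\le\|x-x'\|^2.$$
The point $u:=\sum_{i=1}^{N+1}(s-(i-1)\tau)a_i$ has norm at most $R$ and satisfies $\varphi_i(u)=s-i\tau$. Hence $T(u)=u$.

At any fixed point, the coordinates along the $w_j$ are all equal, so they vanish. Thus $f=0$ on $\mathrm{Fix}(T)$, and (A3) holds with $f_*=0$.

(II) *Every $(\varepsilon,\delta)$-solution $z$ satisfies $\varphi_{N+1}(z)>0$.* Suppose that $\varphi_{N+1}(z)=0$. Then (3.1) gives
$$\langle g,T(z)\rangle=\sqrt{1-q^2}\,s'+q\langle g,z\rangle.$$
Using (1.2), we obtain
$$\sqrt{1-q^2}\,s'=\langle g,T(z)-z\rangle+(1-q)\langle g,z\rangle\le\delta+(1-q)\rho=\frac{\Gamma}{\delta+\rho}.$$
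Since $\sqrt{1-q^2}=\sqrt\Gamma/(\delta+\rho)$, this contradicts $s'>\sqrt\Gamma$.

(III) *The algorithm is unlikely to find $a_{N+1}$.* Draw the orthonormal frame $(a_i)$ uniformly in $H_0$, independently of the seed. Let $T_k$ be obtained from (3.1) by replacing $\varphi_i$ by zero for all $i\ge k$. It depends only on $a_1,\dots,a_k$.

Run the algorithm with its $k$th query answered by $T_k$. Call the queries $x_1,\dots,x_N$ and the output $x_{N+1}$. Then $x_k$ depends only on the seed and on $a_1,\dots,a_{k-1}$. Conditionally on these, each $a_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $D-N$. Consequently,
$$\mathbb E\langle\Pi(x_k),a_i\rangle^2\le\frac{R^2}{D-N}\qquad(1\le k\le i\le N+1).$$
By Chebyshev's inequality, all these inner products are smaller than $\tau$, except on an event of probability at most $(N+1)^2R^2/(\tau^2(D-N))$. Choose $D$ so that this is at most $\theta$.

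Outside that event, $T_k(x_k)=T(x_k)$ for every $k$, so the run coincides with the true run. Moreover, $\varphi_{N+1}(x_{N+1})=0$, so the algorithm fails by (II). By Fubini's theorem, some fixed frame gives success probability at most $\theta$.

(b) Whenever rule (iii) is applied,
$$\|p-T(p)\|\le\|p-T(y)\|+\|y-p\|\le\sigma+\eta\delta.$$
Since $I-T$ is $2$-Lipschitz, the new point $z$ has residual at most $\sigma+3\eta\delta=\delta$. Furthermore, before $\ell$ is updated,
$$B(p,\eta\rho)\subset B(P_K(p),\rho)\subset\{f\le\ell\}.\tag{3.2}$$
Hence $\ell$ never increases.

Call a round *active* if it starts with $\ell>f_*+\varepsilon$. The active rounds form an initial segment, and it suffices to count them. In an active round, (A1) gives $u\in K$. So the algorithm does not stop, and $U(u)=u$.

(I) *Active rounds of types (i) and (ii).* Put $\gamma:=\sigma^2+2\sigma d_K(p)$ if $p\notin K$, and $\gamma:=0$ otherwise. Nonexpansivity and Lemma 2.2 give $\|p-u\|^2\le\|y-u\|^2-\gamma$, that is,
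$$2\langle e,y-u\rangle\ge\|e\|^2+\gamma.$$
Adding the inequality of Lemma 2.1 gives $2\langle e,c-u\rangle\ge m\|e\|^2+\gamma$. Thus, for $t\ge0$,
$$\|c-te-u\|^2\le\|c-u\|^2-t(m-t)\|e\|^2-t\gamma.$$
Rule (i) decreases $\|c-u\|^2$ by at least $m^2\eta^2\delta^2/4\ge m\Gamma$. Rule (ii) decreases it by at least $m\gamma\ge m(1-3\eta)^2\Gamma$. Initially $\|c-u\|\le R$, so these rounds use at most $(1-3\eta)^{-2}N_*$ evaluations in total. We also have
$$r:=\|p-u\|\le\|c-u\|\le R$$
in every active round.

(II) *Active rounds of type (iii).* The first such round gives $\ell-f_*\le GR$, because $p\in B$. Consider a later one. If $r\le\eta\delta$, then $f(z)\le f_*$.

Otherwise, take the points $p^-$ and $p^+$ on the ray from $u$ through $p$, at distances $r-\eta\delta$ and $r+\eta\rho$ from $u$. We have $f(z)\le f(p^-)$, and $f(p^+)\le\ell$ by (3.2). Convexity yields
$$f(z)-f_*\le\frac{r-\eta\delta}{r+\eta\rho}(\ell-f_*)\le\Big(1-\frac{\eta(\delta+\rho)}{2R}\Big)(\ell-f_*).$$
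There are therefore at most
$$2+\frac{2R}{\eta(\delta+\rho)}\log\frac R\rho$$
such rounds. Since $m\le8(\delta+\rho)/(\eta^2\delta)$, they use at most
$$\frac{16R}{\eta^3\delta}\Big(1+\log\frac R\rho\Big)=16\kappa\eta^{-3}N_*$$
evaluations. This proves (b).

(c) Apply (a), and apply (b) with $\eta=\kappa^{1/4}$. □

**Remark 3.3.** Shifts are used for fixed point lower bounds in [15], and thresholds combined with random frames are a standard device [19]. The additional ingredient in (3.1) is the second shift, whose adjoint has the objective vector $g$ as an eigenvector. It turns one undiscovered coordinate into a joint obstruction to the two inequalities in (1.2).

Outside the exceptional event in the proof, $T$ and $T_k$ agree on a neighborhood of $x_k$. The lower bound therefore persists if the algorithm also receives derivatives of $T$ wherever they exist.

## 4 Ergodic Methods without Auxiliary Problems

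Algorithm 3.1 uses auxiliary problems involving $f$. We now avoid them and count gradients as well. In addition to (A1)–(A4), assume:

**(A5)** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for $x,y\in B$, where $L>0$ and $\nu\in[0,1]$.

This condition always holds with $(L,\nu)=(2G,0)$. Put $S:=P_BT$ and
$$n_*:=\min\Big\{\Big(\frac{GR}{\varepsilon}\Big)^2,\Big(\frac{LR^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)}\Big\}.$$

The next algorithm builds a step function on $(0,1]$ and returns its mean. It evaluates $T$ on a uniform grid and $\nabla f$ on a quadratic grid, and either grid may be the finer one. Reusing gradients in this way is related to sliding methods [9, 10]. Our treatment of Hölder gradients follows [13].

**Algorithm 4.1 (Ergodic algorithm with two grids).**

*Step 0.* Fix $N\in\mathbb N$, $\Lambda>0$ and $\ell\in[-\infty,\infty)$. Let $n$ be the least positive integer satisfying
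$$n^{(1+3\nu)/2}\ge4\Lambda LR^{\nu-1},\tag{4.1}$$
using $(2G,0)$ in place of $(L,\nu)$ if that gives a smaller integer. For $1\le j\le N$ and $1\le k\le n$, put
$$E_j:=\Big(\frac{j-1}N,\frac jN\Big],\qquad t_k:=\frac{k^2}{n^2},\qquad F_k:=(t_{k-1},t_k],$$
where $t_0:=0$. Denote the means of the step function over $E_j$, $F_k$ and $(0,t_k]$ by $b_j$, $v_k$ and $z_k$. Set $b_0=v_0=z_0:=0$.

*Step 1.* Process the nonempty cells $J=E_j\cap F_k$ from left to right. On entering $E_j$, evaluate $S(b_{j-1})$. On entering $F_k$, form
$$y_k:=\frac{t_{k-1}z_{k-1}+|F_k|v_{k-1}}{t_k},\qquad \psi_k(x):=\max\{\ell,f(y_k)+\langle\nabla f(y_k),x-y_k\rangle\}.$$
Let $x^-$ be the value on the preceding cell, or $0$ for the first cell. With $\alpha:=|J|/|E_j|$ and $\beta:=|J|/|F_k|$, assign to $J$ the value
$$x_J:=\operatorname*{argmin}_{x\in B}\big\{2\Lambda|J|\psi_k(x)+\|x-x^-\|^2+\alpha\|x-S(b_{j-1})\|^2+\beta\|x-v_{k-1}\|^2\big\}.\tag{4.2}$$

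*Step 2.* Return $z:=z_n$.

There are fewer than $N+n$ cells, $N$ evaluations of $T$, and $n$ evaluations of $(f,\nabla f)$. The update (4.2) has a closed form. Indeed, put
$$w:=\frac{x^-+\alpha S(b_{j-1})+\beta v_{k-1}}{1+\alpha+\beta},\qquad s:=\frac{\Lambda|J|}{1+\alpha+\beta}.$$
If $\ell=-\infty$ or $\nabla f(y_k)=0$, then $x_J=P_B(w-s\nabla f(y_k))$. Otherwise, $x_J$ is the best of at most three candidates. They are this point, $P_B(w)$, and the projection of $w$ onto the section of $B$ by the hyperplane where the two pieces of $\psi_k$ agree.

**Theorem 4.2.** *Under (A1)–(A5), the output $z$ of Algorithm 4.1 has the following properties.*

(a) [Basic inequality] *Put $\phi:=\max\{f,\ell\}$ and $d_j:=b_j-S(b_{j-1})$. For every $y\in B$, with $e:=y-S(y)$,*
$$2\Lambda(\phi(z)-\phi(y))+2N\langle e,z-y\rangle+\sum_{j=1}^N\|d_j-e\|^2\le3\|y\|^2+R^2.\tag{4.3}$$

(b) [The case $\delta\le\rho$] *Choose*
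$$\ell=-\infty,\qquad \Lambda=4R^2/\varepsilon,\qquad M=\lceil3\rho/\delta\rceil,\qquad N=\lceil258MR^2/\rho^2\rceil.$$
*The Halpern iterate $h_M$ of $S$ with anchor $z$ is an $(\varepsilon,\delta)$-solution. The total cost is $O(N_*)$ evaluations of $T$ and $O(1+n_*)$ evaluations of $(f,\nabla f)$.*

(c) [A given level] *If $\ell\ge f_*$ and $N=\lceil324R^2/\delta^2\rceil$, then*
$$f(z)\le\ell+2R^2/\Lambda\quad\text{and}\quad\|z-T(z)\|\le\delta.$$
*In particular, the two costs in (b) also suffice when $\delta\ge\rho$ and $f_*$ is known.*

(d) [The case $\delta\ge\rho$] *Without knowledge of $f_*$, repeated runs give an $(\varepsilon,\delta)$-solution using $O(N_*\log(2\delta/\rho))$ evaluations of $T$ and $O(n_*+\log(2\delta/\rho))$ evaluations of $(f,\nabla f)$.*

*Proof.* (a) We combine three estimates.

(I) *Summation over the cells.* Strong convexity in (4.2) gives
$$\begin{aligned}
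2\Lambda|J|(\psi_k(x_J)-\psi_k(y))\le{}&\|x^--y\|^2-\|x_J-y\|^2\\
&+\alpha\big(\|S(b_{j-1})-y\|^2-\|x_J-y\|^2-\|x_J-S(b_{j-1})\|^2\big)\\
&+\beta\big(\|v_{k-1}-y\|^2-\|x_J-y\|^2-\|x_J-v_{k-1}\|^2\big).
\end{aligned}$$
The weights $\alpha$ sum to one on each $E_j$, and the weights $\beta$ sum to one on each $F_k$. Put $r_k:=\|v_k-v_{k-1}\|$. Summing over the cells, and using Jensen's inequality and $\psi_k\le\phi$, we get
$$\begin{aligned}
2\Lambda\Big(\sum_k|F_k|\psi_k(v_k)-\phi(y)\Big)\le{}&2\|y\|^2-\sum_kr_k^2\\
&+\sum_j\big(\|S(b_{j-1})-y\|^2-\|b_j-y\|^2-\|d_j\|^2\big).
\end{aligned}\tag{4.4}$$

(II) *The terms involving $S$.* As in the ergodic arguments of [1, 6], we use nonexpansivity at a point $y$ that need not be fixed:
$$\|S(b_{j-1})-y\|^2\le\|b_{j-1}-y\|^2-2\langle e,S(b_{j-1})-y\rangle-\|e\|^2.$$
Substitute $S(b_{j-1})=b_j-d_j$ and use $\sum_jb_j=Nz$. The last sum in (4.4) is then at most
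$$\|y\|^2-2N\langle e,z-y\rangle-\sum_j\|d_j-e\|^2.\tag{4.5}$$

(III) *The terms involving $f$.* By (A5),
$$\phi(z_k)\le\psi_k(z_k)+\frac L{1+\nu}\|z_k-y_k\|^{1+\nu},\qquad \|z_k-y_k\|=\frac{|F_k|}{t_k}r_k\le\frac{2r_k}k.$$
Convexity of $\psi_k$ and the inequality $2^\nu\le1+\nu$ therefore give
$$t_k\phi(z_k)\le t_{k-1}\phi(z_{k-1})+|F_k|\psi_k(v_k)+2Ln^{-1-\nu}r_k^{1+\nu}.$$
By (4.1),
$$4\Lambda Ln^{-1-\nu}r_k^{1+\nu}\le(R/\sqrt n)^{1-\nu}r_k^{1+\nu}\le r_k^2+R^2/n.$$
Summation yields
$$2\Lambda\phi(z)\le2\Lambda\sum_k|F_k|\psi_k(v_k)+\sum_kr_k^2+R^2.$$
Together with (4.4) and (4.5), this proves (4.3).

(b) Taking $y=u$ in (4.3) gives $f(z)\le f_*+\varepsilon/2$.

For the analysis only, let $p\in B$ be the fixed point of the contraction $x\mapsto(z+MS(x))/(M+1)$. Put $r:=\|z-p\|$. Then $p-S(p)=(z-p)/M$, and (4.3) with $y=p$ gives
$$\frac{2N}Mr^2\le13R^2+2\Lambda Gr=13R^2+\frac{8R^2r}\rho.$$
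If $r>\rho/6$, this implies $2N/M<516R^2/\rho^2$, contrary to the choice of $N$. Hence $r\le\rho/6$.

The Halpern iterates stay in $B$ and satisfy
$$\|h_{i+1}-p\|\le\max\{r,\|h_i-p\|+r/M\}.$$
It follows that $\|h_M-p\|\le2r$, so $\|h_M-z\|\le\rho/2$ and $f(h_M)\le f_*+\varepsilon$. Lemmas 2.3 and 2.1 give
$$\|h_M-T(h_M)\|\le3\|h_M-S(h_M)\|\le\frac6M\|h_M-z\|\le\delta.$$
Finally, $N+M=O(R^2/(\rho\delta))=O(N_*)$, and (4.1) gives $n=O(1+n_*)$.

(c) Here $\phi(u)=\ell\le\phi(z)$. Taking $y=u$ in (4.3) gives the bound on $f(z)$ and also $\sum_j\|d_j\|^2\le4R^2$.

Taking $y=z$ gives $\sum_j\|d_j-e\|^2\le13R^2$ for $e=z-S(z)$. By Minkowski's inequality,
$$\sqrt N\|e\|\le(2+\sqrt{13})R\le6R.$$
Lemma 2.3 gives the bound on the residual. For the last assertion, take $\ell=f_*$ and $\Lambda=2R^2/\varepsilon$.

(d) We search for the level, as is also done in [22]. Maintain a $(\Delta,\delta)$-solution $\hat z$, starting with $\Delta=G\delta$ and the point supplied by (b).

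While $\Delta>\varepsilon$, run Algorithm 4.1 with $N$ as in (c) and
$$\ell=f(\hat z)-2\Delta/3,\qquad\Lambda=6R^2/\Delta.$$
Replace $\hat z$ by the output if the output has residual at most $\delta$ and a smaller value.

If $\ell<f_*$, the old point was already a $(2\Delta/3,\delta)$-solution. If $\ell\ge f_*$, then by (c) the output has residual at most $\delta$ and value at most $\ell+\Delta/3\le f_*+2\Delta/3$. In both cases we may replace $\Delta$ by $2\Delta/3$.

There are $O(\log(2\delta/\rho))$ runs, each with $O(N_*)$ evaluations of $T$. Apart from $O(1)$ evaluations per run, their gradient counts are bounded by a geometric series with sum $O(n_*)$. □

For the basic class (A1), a variant of Polyak's switching method [16] removes the logarithm.

**Proposition 4.3.** *Under (A1)–(A4), an explicit algorithm finds an $(\varepsilon,\delta)$-solution using at most $1+64R^2/\delta^2$ evaluations of $T$ and $1+2R^2/\rho^2$ evaluations of $(f,\nabla f)$.*

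*Proof.* Start at $c=0$ and repeat the following pass.

- If $\|c-T(c)\|>\delta/2$, replace $c$ by $(c+T(c))/2$.
- Otherwise, start at $x=c$ and repeat $x\leftarrow x-\varepsilon G^{-2}\nabla f(x)$ until $\|x-c\|>\delta/4$. Then replace $c$ by $(c+x)/2$.

Every point at which a gradient is evaluated has residual at most $\delta$. Suppose that none of these points has yet had value at most $f_*+\varepsilon$. Then, inductively, all points lie in $B(u,R)\subset B$, and each gradient step decreases $\|x-u\|^2$ by at least $\rho^2$.

By the parallelogram identity, a pass of the first kind decreases $\|c-u\|^2$ by at least $\delta^2/16$. A pass of the second kind with $m$ gradient steps decreases it by at least $m\rho^2/2+\delta^2/64$. An unfinished pass with $m$ steps satisfies $m\rho^2\le\|c-u\|^2$.

Thus at most $64R^2/\delta^2$ passes have been completed, and at most $2R^2/\rho^2$ gradients have been evaluated. A solution is therefore met within the stated budgets. Stop before exceeding either budget, and return the best point at which a gradient was evaluated. □

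**Corollary 4.4.** *If $H$ is infinite-dimensional, there is an absolute constant $C$ such that*
$$N_*-1\le\mathcal N(\varepsilon,\delta)\le CN_*$$
*throughout the range (A4).*

*Proof.* Combine Theorem 3.2(a) with Theorem 4.2(b) for $\delta\le\rho$, and with Proposition 4.3 for $\delta\ge\rho$. □

**Remark 4.5.** In infinite dimensions, deterministic algorithms need at least $\lfloor n_*/36^2\rfloor$ evaluations of $(f,\nabla f)$, even when $T=P_{B(0,R)}$. This is the classical bound [5, 12]. We check that its construction meets (A1) and (A5) together.

Let $M\le n_*/36^2$ be a positive integer, and put $\mu:=R/(6M^{3/2})$. For orthonormal $a_1,\dots,a_M$, define
$$\chi(x):=\min_y\Big\{\max_{i\le M}\big(\langle a_i,y\rangle-3(i-1)\mu\big)+\frac{\|y-x\|^2}{2\mu}\Big\},\qquad f:=\frac{3\varepsilon\sqrt M}R\chi.$$
The gradient of $\chi$ has norm at most $1$ and Lipschitz constant $1/\mu$. Its $\nu$-Hölder constant is therefore at most $2\mu^{-\nu}$, which gives (A1) and (A5).

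Choose $a_k$ orthogonal to the first $k$ queries, counting the output after $M-1$ queries as the $M$th. The minimizing $y$ lies in $B(x,\mu)$, so the $k$th answer depends only on $a_1,\dots,a_k$. The output $z$ satisfies $\chi(z)\ge-3M\mu=-R/(2\sqrt M)$, whereas $\min_{B(0,R)}\chi\le-R/\sqrt M$. Hence $f(z)-f_*>\varepsilon$.

## 5 Examples

**Example 5.1 (The original ergodic method).** Assume (A1)–(A3). Apply (1.3) to $S=P_BT$, with $x_1=0$ and the constant step $\lambda=R/(G\sqrt N)$. For $y\in B$ and $e=y-S(y)$,
$$\|x_{i+1}-S(y)\|^2\le\|x_i-S(y)\|^2-2\langle e,x_i-y\rangle-\|e\|^2-2\lambda(f(x_i)-f(y))+\lambda^2G^2.$$
Averaging gives
$$2\lambda(f(z_N)-f(y))+2\langle e,z_N-y\rangle+\|e\|^2\le\frac{\|S(y)\|^2+R^2}N.$$
Take $y=u$, then take $y=z_N$ and use Lemma 2.3. We obtain
$$f(z_N)-f_*\le\frac{GR}{\sqrt N},\qquad\|z_N-T(z_N)\|\le\frac{7R}{\sqrt N},$$
with no hypothesis on the iterates.

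By Theorem 3.2(a), no algorithm using $N$ evaluations in infinite dimensions can guarantee a bound smaller than $R/\sqrt{3(N+1)}$ for
$$\max\{(f(z)-f_*)/G,\ \|z-T(z)\|\}.$$
This form of Iiduka's method is therefore order-optimal for that criterion.

**Example 5.2 (Quadratic objectives).** The experiments in [6] use convex quadratic functions. Let $\varepsilon\le LR^2$ and $\delta\le\varepsilon/(3LR)$. Construct $g$ and $T$ as in the proof of Theorem 3.2(a), with $\rho=\varepsilon/(LR)$, and take
$$f(x):=\frac L2(\langle g,x\rangle+R)^2.$$
This function is constant on $\mathrm{Fix}(T)$ and satisfies $f(x)-f_*\ge LR\langle g,x\rangle$, so the same lower bound applies. It also satisfies (A1) with $G=3LR$ and (A5) with $\nu=1$.

For convex quadratics with these bounds, the worst-case number of evaluations of $T$ is thus of order $LR^3/(\varepsilon\delta)$. Theorem 4.2(b) attains it with only $O(\sqrt{LR^2/\varepsilon})$ gradients. By contrast, when $T$ is a gradient step for a smooth convex function with available values, a total of order $R/\delta+\sqrt{LR^2/\varepsilon}$ suffices up to logarithms [22].

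**Remark 5.3.** Two questions remain open. We do not know whether the logarithm in Theorem 4.2(d) is necessary for $\nu>0$. We have also determined the leading constant of $\mathcal N(\varepsilon,\delta)$ only when $\kappa\to0$; elsewhere, Corollary 4.4 gives its order.

## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris* 280 (1975) 1511–1514.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] R.E. Bruck, Jr., On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.* 61 (1977) 159–164.

[4] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in *Proc. Conference on Learning Theory*, 2020.

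[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015) 1–14.

[6] H. Iiduka, On an ergodic method for a convex optimization problem over the fixed point set, *Pacific J. Optim.* 6 (2010) 187–199.

[7] H. Iiduka and I. Yamada, A use of conjugate gradient direction for the convex optimization problem over the fixed point set of a nonexpansive mapping, *SIAM J. Optim.* 19 (2009) 1881–1893.

[8] D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.

[9] G. Lan, Gradient sliding for composite optimization, *Math. Program.* 159 (2016) 201–235.

[10] G. Lan and Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, preprint, 2021.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021) 405–418.

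[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015) 381–404.

[14] N. Ogura and I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, *Numer. Funct. Anal. Optim.* 24 (2003) 129–135.

[15] J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in *Proc. International Conference on Machine Learning*, 2022.

[16] B.T. Polyak, A general method of solving extremum problems, *Soviet Math. Dokl.* 8 (1967) 593–597.

[17] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017) 640–660.

[18] S. Samadi and F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, *SIAM J. Optim.* 35 (2025).

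[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems* 29, 2016.

[20] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 473–504.

[21] I. Yamada and M. Yamagishi, Hierarchical convex optimization by the hybrid steepest descent method with proximal splitting operators: enhancements of SVM and Lasso, arXiv:2206.15019.

[22] H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problem, in *Advances in Neural Information Processing Systems* 37, 2024.
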